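# Transfer of Valid Generalisation, and Approximate Interpolation in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Psi$ and $\Phi$ be families of subsets of a set $Z$, regarded as two standards for when a prediction in $Z$ is close enough. We say that valid generalisation *transfers* from $\Psi$ to $\Phi$ if, whenever the $\Psi$-interpolants in a class of $Z$-valued functions generalise, so do its $\Phi$-interpolants. We determine exactly when this happens. If $\Psi$ has finite VC-dimension, the condition is that, on finite sets, every member of $\Phi$ be a Boolean combination of a bounded number $k$ of members of $\Psi$. The worst-case ratio of the associated dimensions is then of order $\log k$. We also characterise the transfer of uniform convergence between real-valued losses.

We apply the criterion to approximate interpolation of vector-valued functions, in any norm whose balls have finite VC-dimension. The theorem of Anthony, Bartlett, Ishai and Shawe-Taylor, that one scale-free dimension governs every tolerance, holds if and only if the unit ball is a polytope. For a strictly convex norm, the tolerances at which a class generalises can form any $F_\sigma$ set, and no other set. Generalisation transfers from a ball $K$ to a smooth, strictly convex ball $L$ if and only if $K$ is the sum of $L$ and a polytope.

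## 1 Introduction and Definitions

Anthony, Bartlett, Ishai and Shawe-Taylor [5] asked when every hypothesis that is within $\eta$ of a target on a random sample is within $\eta$ of it on most of the domain. For $[0,1]$-valued hypotheses and arbitrary targets, the answer does not depend on $\eta$: the class must have finite pseudo-dimension. Like many results in learning theory, this says that generalisation in one sense forces generalisation in another, for every hypothesis class. This paper determines when such a statement is true.

### 1.1 The problem

Let $\mathcal H$ be a class of functions from a set $X$ to a set $Z$, and let $\Psi$ be a non-empty family of subsets of $Z$. An *example* is a pair $(x,\psi)\in X\times\Psi$, and $h$ *fits* it if $h(x)\in\psi$.

**Definition 1** *The class $\mathcal H$* validly generalises for $\Psi$ *if, for all $\epsilon,\delta\in(0,1)$, there is $m_0(\epsilon,\delta)$ with the following property. For every distribution $\mathcal P$ on examples and every $m\ge m_0$, with probability at least $1-\delta$, every $h\in\mathcal H$ that fits $m$ independent examples satisfies*
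$$\mathcal P(\{(x,\psi):h(x)\notin\psi\})<\epsilon .$$
*We write $\Psi\Rightarrow\Phi$ if, for every $X$, every class $\mathcal H\subseteq Z^X$ that validly generalises for $\Psi$ also does so for $\Phi$.*

The usual measurability conditions [14] are assumed. All the classes we construct are countable.

Our main application is to functions with values in the cube $Z=Q=[0,1]^n$. Let $K$ be the open unit ball of a norm on $\mathbb R^n$. We say that $\mathcal H$ *generalises at tolerance $\eta$* if it validly generalises for the translates of $\eta K$, intersected with $Q$. Fitting an example then means that $\|h(x)-y\|<\eta$ for the observed value $y$. For two unit balls, $K\Rightarrow L$ refers to their families of translates.

### 1.2 Relevance to function learning

Sufficient conditions for transfer are familiar. Finite VC-dimension is preserved by Boolean combinations of bounded size [13, 9], and uniform convergence is preserved by continuous combinations [22]. For a finite set $Z$, Ben-David, Cesa-Bianchi, Haussler and Long [8] showed that all families which distinguish the points of $Z$ give dimensions within a factor $O(\log|Z|)$ of each other. This was extended in [5] to intervals on the line.

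For infinite $Z$, particular dimensions have been separated by particular examples [12, 10], but we know of no earlier criterion that is both necessary and sufficient. We prove converses to the two preservation theorems. When the constant functions generalise, bounded combination is the only way in which one kind of generalisation can force another.

Later work on interpolation has allowed some slack in the tolerance [4], and has studied exact interpolants of real-valued targets [7, 15]. The precise scale at which fat-shattering governs uniform convergence was found in [1]. For vector-valued functions, Raman, Subedi and Tewari [20] showed that learnability under a wide range of continuous losses reduces to that of the coordinates. Approximate interpolation behaves quite differently. For instance, we obtain a class of functions into the unit square that generalises at Euclidean tolerance $\eta$ precisely when $\eta$ is rational.

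## 2 Measures of Dimension and the Main Results

A finite set of examples is *shattered* by $\mathcal H$ if each of its subsets consists of exactly those of the examples that some $h\in\mathcal H$ fits. Let $\dim_\Psi(\mathcal H)$ be the supremum of the sizes of shattered subsets of $X\times\Psi$. For the translates of $\eta K$, this is the *band-dimension* $\mathrm{Bdim}_{\mathcal H}(\eta)$. For real-valued functions and the half-lines $(a,\infty)$, it is the *pseudo-dimension* $\mathrm{Pdim}(\mathcal H)$.

Standard arguments ([9]; see Theorem 3 of [5]) show that $\mathcal H$ validly generalises for $\Psi$ if and only if $d=\dim_\Psi(\mathcal H)$ is finite. For $d\geq2$ and small $\epsilon,\delta$, the least sufficient sample length satisfies
$$\Omega(d/\epsilon)\le m_0(\epsilon,\delta)\le O\big((d\log(1/\epsilon)+\log(1/\delta))/\epsilon\big).\tag{1}$$

Our criterion involves two quantities that do not refer to $X$ or $\mathcal H$.

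- For $A\subseteq Z$, let $u(A)$ be the value of $\dim_\Psi$ on the constant functions with values in $A$. Equivalently, it is the VC-dimension of the sets $\{\psi:z\in\psi\}$, $z\in A$.
- For finite $A$, let $k(A)$ be the least $k\ge1$ such that every member of $\Phi$ agrees on $A$ with a Boolean combination of $k$ members of $\Psi$. It is infinite if there is no such $k$.

We say that $\Phi$ is *definable* from $\Psi$ if $k(A)$ is bounded over all finite $A\subseteq Z$.

The number $u(Z)$ is finite exactly when $\Psi$ has finite VC-dimension [6]. In that case no $x$ occurs more than $u(Z)$ times in a shattered set. It then makes no difference to valid generalisation whether $\psi$ is random or, as in [5], is determined from $x$ by an arbitrary target function.

**Theorem 2** *Let $\Psi$ and $\Phi$ be any non-empty families of subsets of $Z$. Then $\Psi\Rightarrow\Phi$ if and only if, for every $u$, the numbers $k(A)$ are bounded over the finite sets $A$ with $u(A)\le u$.*

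*In particular, suppose that $u(Z)\le u$ for a positive integer $u$, and let $k=\sup_A k(A)$. Then $\Psi\Rightarrow\Phi$ if and only if $\Phi$ is definable from $\Psi$, and in that case every class satisfies*
$$\dim_\Phi(\mathcal H)\le 2\log_2(3k)\,\dim_\Psi(\mathcal H).$$
*Conversely, if $d\ge1$ and $k>16^du$, there is a class of $2^d$ functions on $d$ points with $\dim_\Phi(\mathcal H)\ge d$ and $\dim_\Psi(\mathcal H)\le Cu$, where $C$ is an absolute constant.*

Thus, for fixed $u$, a qualitative implication always comes with a linear inequality, whose best constant has order $\log k$. This accounts for both the factor $\log|Z|$ of [8] and the factor $\log(1/\eta)$ of [5].

Call a norm *tame* if its balls, of all centres and radii, have finite VC-dimension. All norms in the plane are tame [19]. So are all semi-algebraic norms and all $\ell_p$ norms on $\mathbb R^n$ [16, 23]. The next three theorems concern classes of functions into $Q$.

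**Theorem 3** *For a tame norm on $\mathbb R^n$, the following are equivalent.*

*(a) The closed unit ball is a polytope.*

*(b) Every class that generalises at one tolerance generalises at all tolerances.*

*(c) For some $\eta<\eta'$, every class that generalises at $\eta$ generalises at $\eta'$.*

*(d) There is a set $\Lambda$ of linear functionals such that $\mathcal H$ generalises at all tolerances if and only if $\mathrm{Pdim}(\lambda\circ\mathcal H)$ is finite for each $\lambda\in\Lambda$.*

*(e) A positive integer $D(\mathcal H)$ can be assigned to each class that generalises at all tolerances, so that a sufficient sample length is a function of $D(\mathcal H),\eta,\epsilon,\delta$ alone.*

No restriction is placed on the form of the parameter in (e). For a norm that is not polyhedral, therefore, no integer parameter can take the place of the pseudo-dimension.

**Theorem 4** *For any norm, the set of tolerances at which a class generalises is an $F_\sigma$ subset of $(0,\infty)$. If $n\ge2$ and the norm is tame and strictly convex, then every $F_\sigma$ subset arises in this way.*

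**Theorem 5** *Let $K$ and $L$ be the unit balls of two norms on $\mathbb R^n$, where $n\ge2$ and the first norm is tame.*

*(a) If $\overline L$ is a polytope, then $K\Rightarrow L$ if and only if every facet of $\overline L$ is parallel to a facet of $\overline K$.*

*(b) If $L$ is smooth and strictly convex, then $K\Rightarrow L$ if and only if $K=L+P$, where $P$ is the convex hull of a finite set.*

Here a facet is a face of dimension $n-1$.

## 3 Characterising with Boolean Combinations

In this section we prove Theorem 2. We use three standard facts about a family of sets of VC-dimension at most $w$, where $w\ge1$.

- **(Sauer's lemma; see [9].)** The family has at most $\sum_{i\le w}\binom mi$ traces on $m$ points. This is at most $(m+1)^w$, and at most $(em/w)^w$ if $m\ge w$.
- **(Duality [6].)** The dual family has VC-dimension less than $2^{w+1}$.
- **(Approximation; see [17].)** For every finitely supported distribution and every $m$, there is a sequence of $m$ points on which the frequency of each set is within $C_0\sqrt{w/m}$ of its probability. Here $C_0\ge1$ is an absolute constant.

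Sufficiency follows from the counting argument of [9].

**Proposition 6** *Suppose that $(x_1,\phi_1),\dots,(x_d,\phi_d)$ are shattered by a finite class $\mathcal H_0\subseteq\mathcal H$. Suppose that each $\phi_i$ agrees on $\{h(x_i):h\in\mathcal H_0\}$ with a Boolean combination of $k$ members of $\Psi$. Then $d\le2\log_2(3k)\dim_\Psi(\mathcal H)$.*

**Proof:** Put $w=\dim_\Psi(\mathcal H)$; we may assume that $d>w$. Pair each $x_i$ with its $k$ members of $\Psi$. The class $\mathcal H_0$ has at least $2^d$ patterns on these $dk$ examples, so $w\ge1$ and $2^d\le(edk/w)^w$. Thus $t=d/w$ satisfies $2^t/t\le ek$. This inequality fails at $t=2\log_2(3k)$, and $2^t/t$ is increasing from there on. □

For necessity we need two constructions. Suppose that $\mathcal H_j$ are classes on disjoint domains $X_j$. Choose one function from each, and combine these into a function $h^0$ on $\bigcup_jX_j$. The *sum* of the classes consists of the functions that agree with a member of $\mathcal H_j$ on one $X_j$ and with $h^0$ elsewhere.

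**Lemma 7** *For every $\Psi$, the sum $\mathcal H$ satisfies $\dim_\Psi(\mathcal H)=\sup_j\dim_\Psi(\mathcal H_j)$.*

**Proof:** The restriction of $\mathcal H$ to $X_j$ is $\mathcal H_j$. If a set of examples is shattered, then some member of $\mathcal H$ has the pattern opposite to that of $h^0$. It differs from $h^0$ at every point involved, so all these points lie in one $X_j$. □

Next, take pairs $(z_b,z'_b)$ of points of $Z$, indexed by $b\in\{0,1\}^d$. Their *pair class* consists of the functions on $\{1,\dots,d\}$ given by
$$h_b(i)=\begin{cases}z_b&\text{if }b_i=1,\\ z'_b&\text{if }b_i=0.\end{cases}$$
The device of giving each function its own values appears in the examples of [5] and [12]. We say that a set *splits* a pair if it contains exactly one of the two points.

**Lemma 8** *Let $\mathcal H$ be the pair class of $2^d$ pairs from a set $A$ with $u(A)\le u$.*

*(a) If some $\phi\in\Phi$ contains every $z_b$ and no $z'_b$, then $\dim_\Phi(\mathcal H)\ge d$.*

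*(b) If each $\psi\in\Psi$ splits at most $D$ of the pairs, where $D\ge2$, then $\dim_\Psi(\mathcal H)\le\max\{2u,2\log_2(2D)\}$.*

**Proof:** In (a), the examples $(i,\phi)$ are shattered.

For (b), suppose that $t$ examples are shattered, where $t>2u$ and $t\ge4$. For all but $tD$ indices $b$, none of their sets splits the $b$th pair, and then $h_b$ has the same pattern as the constant $z_b$. Hence
$$2^t\le tD+\sum_{i\le u}\binom ti\le tD+2^{t-1}.$$
Since $t\le2^{t/2}$, this gives $2^{t/2}\le2D$. □

The main step is to find such pairs whenever Boolean combinations fail. Its use of duality follows Alon and Kleitman [3]. Without the quantitative bounds, the pairs could also be obtained from Matoušek's $(p,q)$-theorem [18], which Chernikov and Simon [11] applied to a different problem of definability over finite sets.

**Proposition 9** *Let $u,d\ge1$, and let $A$ be finite with $u(A)\le u$ and $k(A)>16^du$. Then some pair class on $d$ points has $\dim_\Phi\ge d$ and $\dim_\Psi\le Cu$.*

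**Proof:** Put $M=16^d$. Choose $\phi\in\Phi$ that agrees on $A$ with no Boolean combination of $Mu$ members of $\Psi$, and let
$$\Omega=(A\cap\phi)\times(A\setminus\phi).$$
Any $Mu$ members of $\Psi$ leave some pair of $\Omega$ unsplit, since otherwise $A\cap\phi$ would be a union of the atoms they cut out of $A$. Only traces on $A$ matter, so we may take $\Psi$ to be finite.

For $\omega\in\Omega$, the set $\{\psi:\psi\text{ splits }\omega\}$ is the symmetric difference of two sets from a family of VC-dimension at most $u$. These symmetric differences have VC-dimension at most $10u$, by Sauer's lemma and the inequality $2^t>(et)^2$ for $t\ge10$. By duality, the sets $\{\omega:\psi\text{ splits }\omega\}$ have VC-dimension at most $w=2^{10u+1}$.

Take any distribution on $\Psi$, and approximate it by a sequence of $Mu$ sets. Some pair is split by none of them, so this pair is split with probability at most $C_0\sqrt{10/M}$. By the minimax theorem, there is a distribution $\pi$ on $\Omega$ under which every $\psi$ splits a random pair with probability at most $C_0\sqrt{10/M}$.

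Now approximate $\pi$ by a sequence of $M$ pairs. Every $\psi$ splits a proportion at most $p=2C_0\sqrt{w/M}$ of its terms. Choose $N=2^d=M^{1/4}$ of these terms independently and uniformly, and put $D=\lceil9C_0w\rceil$. The probability that a given $\psi$ splits at least $D$ of the chosen terms is at most
$$\binom NDp^D\le\left(\frac{2eC_0\sqrt w}{D}\right)^DM^{-D/4}\le M^{-9w/4}.$$
The members of $\Psi$ split at most $(M+1)^w\le M^{2w}$ different subsets of the $M$ terms. So, for some choice, every $\psi$ splits fewer than $D$ of the $2^d$ chosen pairs. Since $\log_2(2D)=O(u)$, Lemma 8 completes the proof. □

**Proof of Theorem 2:** Suppose that the boundedness condition holds and that $\dim_\Psi(\mathcal H)\le u$. Every finite subset $A$ of a value set $\{h(x):h\in\mathcal H\}$ has $u(A)\le u$. Proposition 6 therefore bounds $\dim_\Phi(\mathcal H)$.

Suppose instead that the condition fails for some $u$, which we may take to be positive. Proposition 9 gives, for each $d$, a class with $\dim_\Psi\le Cu$ and $\dim_\Phi\ge d$. By Lemma 7, the sum of these classes validly generalises for $\Psi$ and not for $\Phi$.

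The quantitative statements are Propositions 6 and 9. □

## 4 Characterising the Polyhedral Norms

We now take $Z=Q$ and prove Theorem 3. For the basic facts about convex bodies used below, see [21]. We begin with the effect of a flat piece of boundary.

**Lemma 10** *Suppose that $\overline K$ has a facet in the hyperplane $\{\lambda=1\}$. On any finite $A\subseteq Q$, each half-space $\{\lambda\le a\}$ agrees with a union of $O((1+1/\eta)^n)$ translates of $\eta K$. The implied constant depends only on $K$ and $\lambda$.*

**Proof:** Let $v$ be in the relative interior of the facet. There is $\rho>0$ such that $v+w\in K$ whenever $\|w\|\le\rho$ and $\lambda(w)<0$. Partition $Q$ into $O((1+1/\eta)^n)$ cells of diameter at most $\rho\eta/2$.

Let $A'$ be the part of $A\cap\{\lambda\le a\}$ in one cell, and suppose that it is non-empty. Let $z^*$ maximise $\lambda$ on $A'$, and put $y=z^*-(\eta-\tau)v$, where $0<\tau\le\rho\eta/2$. For $z\in A'$,
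$$\frac{z-y}{\eta}=v+\frac{z-z^*-\tau v}{\eta}\in K.$$
So $y+\eta K$ contains $A'$. It lies in $\{\lambda<\lambda(z^*)+\tau\}$, and so, for small $\tau$, it contains no point of $A$ with $\lambda>a$. □

**Proposition 11** *Let $\overline K$ be a polytope whose facets lie in the hyperplanes $\{\lambda_i=\pm1\}$, $1\le i\le q$, and put $p=\max_i\mathrm{Pdim}(\lambda_i\circ\mathcal H)$. There is a constant $C_K$ such that, for all $\eta>0$,*
$$\mathrm{Bdim}_{\mathcal H}(\eta)\le C_K\,p,\qquad p\le C_K\log(2+1/\eta)\,\mathrm{Bdim}_{\mathcal H}(\eta).$$

**Proof:** The dimension of $\mathcal H$ for the family of all half-spaces $\{\lambda_i>a\}$ lies between $p$ and $qp$. On a finite set, each ball is a Boolean combination of $2q$ of these half-spaces, and Lemma 10 expresses the half-spaces in terms of balls. Apply Proposition 6 in both directions. □

For the converse, we first turn definability into a statement about boundaries.

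**Lemma 12** *Let $\Psi$ consist of the balls $y+rK$ with $y\in\mathbb R^n$ and $r$ in a bounded set $I\subset(0,\infty)$. If the translates of $L$ are definable from $\Psi$, then $\partial L$ is covered by finitely many sets $y+r\,\partial K$ with $r\in\overline I$. If they are definable from the family of all open half-spaces, then $\partial L$ is covered by finitely many hyperplanes.*

**Proof:** Fix a translate $L'$ of $L$. Take finite sets $A_1\subseteq A_2\subseteq\cdots$ whose union is dense in $Q$. On $A_j$, the set $L'$ is a Boolean combination of some $\psi_{j1},\dots,\psi_{jk}$, where $k$ is independent of $j$.

Pass to a subsequence along which, for each $i$, the boundary $\partial\psi_{ji}$ either always misses $Q$ or always meets it. In the second case its parameters (centre and radius, or unit normal and offset) are bounded, and we may assume that they converge. Let $S_i$ be the set $y+r\,\partial K$, or the hyperplane, with the limiting parameters.

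Let $x\in\partial L'$ be an interior point of $Q$. For large $j$, choose $z_j\in A_j\cap L'$ and $z'_j\in A_j\setminus L'$, both tending to $x$. Some $\psi_{ji}$ splits this pair, so its boundary meets the segment joining the two points. One index $i$ occurs infinitely often, and then $x\in S_i$. The lemma follows because finitely many translates of the interior of $Q$ cover $\partial L$. □

If $\partial K$ lies in finitely many hyperplanes, then $\overline K$ is a polytope. Indeed, it is then a convex union of closed bounded cells of their arrangement. The following lemma is the geometric part of the argument.

**Lemma 13** *Let $n\ge2$. Suppose that $\partial K$ is covered by finitely many sets $y_i+r_i\,\partial K$, where $r_i\ge0$ and $r_i\ne1$. Then $K$ is not strictly convex. If every $r_i<1$, then $\overline K$ is a polytope.*

**Proof:** Null sets refer to $(n-1)$-dimensional Hausdorff measure. At almost every common point of two convex surfaces, both have a unique supporting hyperplane and these hyperplanes coincide. To see this, note that almost every common point is a point of differentiability of both surfaces, and a density point of their intersection within the first. At such a point, every direction tangent to the first surface is a limit of directions of chords of the intersection. It is therefore tangent to the second.

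Let $\mathcal T$ be the finite set of maps $x\mapsto\pm(x-y_i)/r_i$, for $r_i>0$. Each $T\in\mathcal T$ has a unique fixed point $p_T$. By the preceding paragraph, for almost every $x\in\partial K$ some $(x-y_i)/r_i$ is a point of $\partial K$ whose tangent hyperplane is parallel to that at $x$. Since $K$ is symmetric, a choice of sign makes the two hyperplanes equal. Thus, outside a null set $E$, every $x\in\partial K$ has the following property:

$(*)$ for some $T\in\mathcal T$, the point $Tx$ lies in $\partial K$, and $x$ and $Tx$ have the same unique supporting hyperplane $\Pi(x)$.

If $K$ were strictly convex, $(*)$ would force $x=p_T$. Then $\partial K$ would be null, which is false.

Now suppose that every $r_i<1$, so that all maps in $\mathcal T$ multiply distances by at least some $\rho>1$. The map $T$ in $(*)$ sends $\Pi(x)$ to the parallel hyperplane through $Tx$, which is $\Pi(x)$ itself. Hence $p_T\in\Pi(x)$.

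Remove from $\partial K$ the set $E$ and its inverse images under all finite compositions of maps in $\mathcal T$. This removes a null set. Starting from any remaining point $x_0$, we can apply $(*)$ indefinitely, obtaining points $x_{j+1}=T_jx_j$ of $\partial K$ with $\Pi(x_j)=\Pi(x_0)$. Let $F$ be the affine hull of those fixed points $p_T$ that lie in $\Pi(x_0)$. Each $T_j$ is a homothety with centre in $F$, so
$$\mathrm{dist}(x_{j+1},F)\ge\rho\,\mathrm{dist}(x_j,F).$$
The sequence is bounded, so $x_0\in F$.

There are only finitely many possibilities for $F$, and each lies in a hyperplane. So finitely many hyperplanes cover a dense subset of $\partial K$, and hence all of it. □

**Proof of Theorem 3:** By Proposition 11 and (1), statement (a) implies all the others. Clearly (b) implies (c). Statement (a) always holds when $n=1$, so let $n\ge2$.

Suppose that (c) holds. By Theorem 2, the translates of $\eta'K$ are definable from those of $\eta K$. By Lemma 12, finitely many translates of $(\eta/\eta')\,\partial K$ cover $\partial K$. Lemma 13 gives (a).

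Suppose that (d) holds, and let $\Psi$ be the family of open half-spaces. If $\dim_\Psi(\mathcal H)$ is finite, then so is every $\mathrm{Pdim}(\lambda\circ\mathcal H)$, and so $\mathcal H$ generalises at tolerance 1. By Theorem 2 and Lemma 12, finitely many hyperplanes cover $\partial K$. This gives (a).

Finally, suppose that (e) holds and (a) fails. By the lower bound in (1), there is a finite-valued function $f$ such that $\mathrm{Bdim}_{\mathcal H}(\eta)\le f(D(\mathcal H),\eta)$ whenever $D(\mathcal H)$ is defined. Let $u\ge1$ bound $u(Q)$ for the family of all balls. For each positive integer $j$, Lemmas 12 and 13 show that the balls of radius $j+1$ are not definable from the balls of radius at most $j$. Theorem 2 gives a finite class $\mathcal H_j$ with
$$\mathrm{Bdim}_{\mathcal H_j}(j+1)>f(j,j+1),\qquad\mathrm{Bdim}_{\mathcal H_j}(\eta)\le Cu\quad(\eta\le j).$$
By Lemma 7, the sum $\mathcal H$ of these classes generalises at every tolerance. Taking $j=D(\mathcal H)$ gives a contradiction. □

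The order of the tolerances in (c) matters. For the double cone $K=\{\sqrt{z_1^2+z_2^2}+|z_3|<1\}$ and $r<1$, the ball $rK$ is the intersection of the two translates $K\pm(0,0,1-r)$. For this norm, generalisation transfers to every smaller tolerance and to no larger one.

## 5 Relationships Between Tolerances and Between Norms

We first describe how generalisation can depend on the tolerance.

**Proof of Theorem 4:** Let $v_1,\dots,v_k$ be points whose convex hull contains $\overline K$. Fix $\eta$, a point $y$ and a finite set $A$. We claim that, for $\eta'$ close to $\eta$ and $s=|\eta'-\eta|$,
$$A\cap(y+\eta K)=A\cap\bigcap_{i=1}^k(y+sv_i+\eta'K).$$
The left side is contained in the right for small $s$, because $K$ is open and $A$ is finite. If $z$ belongs to the right side, then convexity gives $z-y-s\overline K\subseteq\eta'K$. So $\|z-y\|+s<\eta'\le\eta+s$, and $z$ belongs to the left side.

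With $c=\lceil2\log_2(3k)\rceil$, Proposition 6 now shows that
$$\mathrm{Bdim}_{\mathcal H}(\eta)\ge cd\ \Longrightarrow\ \mathrm{Bdim}_{\mathcal H}(\eta')\ge d\ \text{ for all }\eta'\text{ near }\eta.\tag{2}$$
Hence the set where $\mathrm{Bdim}_{\mathcal H}$ is infinite is the intersection, over $d$, of the interiors of the sets $\{\eta:\mathrm{Bdim}_{\mathcal H}(\eta)\ge d\}$. Its complement is an $F_\sigma$ set.

For the converse, let the norm be tame and strictly convex, and let $u\ge1$ bound $u(Q)$ for the family of all balls. Write the complement of the given $F_\sigma$ set as $G=\bigcap_dU_d$, where $(0,\infty)=U_1\supseteq U_2\supseteq\cdots$ are open.

For $\eta\in U_d$, let $I=((0,d]\setminus U_d)\cup\{\eta/2\}$. Since $\eta\notin\overline I$, Lemmas 12 and 13 show that the balls of radius $\eta$ are not definable from the balls with radii in $I$. Theorem 2 gives a class $\mathcal H_{d,\eta}$ of $2^{cd}$ functions whose band-dimension is at least $cd$ at $\eta$ and at most $Cu$ throughout $I$. By (2), it is at least $d$ on a neighbourhood of $\eta$. For each $d$, choose countably many $\eta$ whose neighbourhoods cover $U_d$. Let $\mathcal H$ be the sum of all the chosen classes.

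If $r\in G$, then $\mathrm{Bdim}_{\mathcal H}(r)\ge d$ for every $d$. If $r\notin G$, there is $d_0$ such that $r\in(0,d]\setminus U_d$ for all $d\ge d_0$. The summands with $d\ge d_0$ then have band-dimension at most $Cu$ at $r$, and each of the others has at most $2^{cd_0}$ members. So $\mathrm{Bdim}_{\mathcal H}(r)\le\max\{Cu,cd_0\}$. □

In particular, some class generalises at exactly the rational Euclidean tolerances, while none generalises at exactly the irrational ones. We turn to the comparison of different norms.

**Proof of Theorem 5:** If $K\Rightarrow L$, then Theorem 2 and Lemma 12 give finitely many distinct points $y_i$ with
$$\partial L\subseteq\bigcup_i(y_i+\partial K).\tag{3}$$

(a) If (3) holds, each facet of $\overline L$ is covered by finitely many closed sets $y_i+\partial K$. One of them contains a relatively open piece of the facet, so $\overline K$ has a parallel facet. Conversely, if all these parallel facets exist, then Lemma 10 shows that the translates of $L$ are definable from those of $K$.

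(b) Write $\sigma_K(\theta)=\sup_{z\in K}\langle z,\theta\rangle$ for the support function. Suppose that $K=L+P$, where $P$ is the convex hull of $v_1,\dots,v_k$. Then $\sigma_K=\sigma_L+\sigma_P$, and so
$$\bigcap_i(K-v_i)=\{z:z+P\subseteq K\}=L.$$
Hence $K\Rightarrow L$.

Conversely, assume (3). The relative interiors in $\partial L$ of the closed sets $\partial L\cap(y_i+\partial K)$ have dense union. Let $x$ belong to the $i$th of these interiors. Let $\theta$ be the outer unit normal of $L$ at $x$, and let $\theta'$ be an outer unit normal of $y_i+K$ there. The function $\langle\cdot,\theta'\rangle$ on $\partial L$ has a local maximum at $x$. Smoothness gives $\theta'=\pm\theta$, and strict convexity excludes $-\theta$. Thus
$$\sigma_K(\theta)+\langle y_i,\theta\rangle=\sigma_L(\theta).$$
The normal map of $L$ is continuous and onto, so these directions $\theta$ are dense. By continuity and homogeneity, $g=\sigma_K-\sigma_L$ agrees at every point of $\mathbb R^n$ with one of the linear functions $-\langle y_i,\cdot\rangle$.

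Along a line that avoids the origin, $g$ is therefore piecewise affine, with finitely many pieces. On that line $\sigma_L$ is differentiable, because $L$ is strictly convex. Since $\sigma_K$ is convex, the slope of $g$ can only jump upwards. So $g$ is convex on such lines, and by continuity it is convex on $\mathbb R^n$.

Now $g$ is linear on each open cell cut out by the hyperplanes $\langle y_i-y_j,\theta\rangle=0$, $i\ne j$. Being convex, it is the maximum of these linear pieces. That is, $g=\sigma_P$, where $P$ is the convex hull of some of the points $-y_i$. Hence $K=L+P$. □

If $K$ is strictly convex, the set $P$ in (b) must be a single point. So a smooth, strictly convex, tame ball is determined, among such balls, by the collection of classes that generalise for it. Theorem 5 also shows that, for $n\ge2$ and $p\ne q$, generalisation never transfers from an $\ell_p$ ball to an $\ell_q$ ball, whatever their radii.

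## 6 The Case of Real-Valued Losses

The criterion has a counterpart in Haussler's decision-theoretic model [14]. A *loss* is a function $\ell:Z\times Y\to[0,1]$, where $Y$ is a set of labels.

A class $\mathcal F$ of $[0,1]$-valued functions *$\alpha$-shatters* points $a_1,\dots,a_t$ if there are levels $r_i$ such that every choice between $f(a_i)\ge r_i+\alpha$ and $f(a_i)\le r_i-\alpha$, for $1\le i\le t$, is realised by some $f\in\mathcal F$. By the results of Alon, Ben-David, Cesa-Bianchi and Haussler [2], the following are equivalent.

- Empirical means converge to expectations, uniformly over $\mathcal F$ and over distributions.
- For each $\alpha>0$, the $\alpha$-shattered sets have bounded size.
- For each $\alpha>0$, the $\alpha$-covering numbers of $\mathcal F$ in the supremum norm on $t$ points are at most $\exp(O(\log^2t))$.

Call $\mathcal H$ *$\ell$-convergent* if the functions $(x,y)\mapsto\ell(h(x),y)$, $h\in\mathcal H$, have these properties.

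**Theorem 14** *Let $\ell:Z\times Y\to[0,1]$ and $\ell':Z\times Y'\to[0,1]$ be losses, and suppose that the class of constant functions is $\ell$-convergent. The following are equivalent.*

*(a) Every $\ell$-convergent class is $\ell'$-convergent.*

*(b) For every $\gamma>0$ there is $k$ with the following property. For every $y'\in Y'$ and every finite $A\subseteq Z$, there are $y_1,\dots,y_k\in Y$ such that, for all $z,z'\in A$,*
$$\max_i|\ell(z,y_i)-\ell(z',y_i)|\le1/k\ \Longrightarrow\ |\ell'(z,y')-\ell'(z',y')|<\gamma.$$

The proof is in the Appendix.

As an example, let predictions and labels lie in the unit ball of an infinite-dimensional Hilbert space. Uniform convergence transfers from the squared loss $\|z-y\|^2/4$ to the linear loss $(1+\langle z,y\rangle)/2$, by the polarisation identity. It does not transfer back. Indeed, let $A$ consist of $0$ and more than $k^3$ orthonormal vectors. For any $k$ labels, the linear losses of one of these vectors are all within $1/k$ of those of $0$, while the squared losses at the label $0$ differ by $1/4$.

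## 7 Conclusions

Whether one standard of approximation controls another, for all hypothesis classes, is decided by Boolean definability on the space of predictions. The logarithm of the size of the definitions gives the cost in dimension. For tame norms, the scale-free characterisation of [5] extends precisely to the polyhedral ones.

Two questions remain. The upper and lower bounds in Theorem 2 differ by a factor depending on $u(Z)$, and we have not determined the right dependence. Also, there are convex bodies in $\mathbb R^3$ whose translates have infinite VC-dimension [19]. Theorem 2 needs no tameness, but we do not know whether statement (b) of Theorem 3 can hold for a norm that is not tame.

## Appendix: Proof of Theorem 14

**Proof:** Assume (b), and let $\mathcal H$ be $\ell$-convergent. Suppose that the $\ell'$-losses of $2^d$ of its members $(\gamma/2)$-shatter $(x_1,y'_1),\dots,(x_d,y'_d)$. Apply (b) to each $y'_i$ and the values of these members at $x_i$. This gives $dk$ points of $X\times Y$ on which their $\ell$-losses are pairwise more than $1/k$ apart in the supremum norm. The $1/(2k)$-covering number is then at least $2^d$, so $2^d\le\exp(O(\log^2(dk)))$. This bounds $d$ and proves (a).

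Now suppose that (b) fails for some $\gamma$. For a pair $\omega=(z,z')$, put
$$e_\omega(y)=|\ell(z,y)-\ell(z',y)|.$$
The covering numbers of the constant functions show that the class $\mathcal E$ of all $e_\omega$ has the three equivalent properties of Section 6. For each positive integer $s$, choose $v_s\ge s$ such that $\mathcal E$ does not $1/(4s)$-shatter any $v_s$ points, and put $D_s=2^{v_s}$.

**Claim.** For every $N$ there are a label $y'$ and $N$ pairs $(z,z')$, each satisfying $\ell'(z',y')\ge\ell'(z,y')+\gamma$, such that
$$\text{for all }s\text{ and }y,\text{ fewer than }D_s\text{ of the pairs have }e_\omega(y)>1/s.\tag{4}$$

To prove this, let $\delta>0$. Take $k\ge2/\delta$ so large that every finitely supported distribution on $Y$ has a sequence of $k$ labels approximating the means of all members of $\mathcal E$ to within $\delta/2$. Let $y'$ and $A$ witness the failure of (b) for this $k$. Let $\Omega$ be the set of pairs from $A$ with $\ell'(z',y')\ge\ell'(z,y')+\gamma$.

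For any $k$ labels, some $\omega\in\Omega$ has $e_\omega\le1/k$ at all of them. Thus, under every finitely supported distribution on $Y$, some $e_\omega$ with $\omega\in\Omega$ has mean at most $\delta$. Since $\Omega$ is finite, the minimax theorem gives a distribution $\pi$ on $\Omega$ with
$$\mathbb E_{\omega\sim\pi}\,e_\omega(y)\le\delta\qquad\text{for every }y\in Y.$$

Fix $s$ and write $D=D_s$. Call a $D$-tuple of pairs *bad* if some label $y$ has $e_\omega(y)>1/s$ for all its terms. For each bad tuple, fix one such label as its witness. Let $\beta$ be the $\pi^D$-probability that a tuple is bad.

Draw $2D$ independent pairs $\omega_i^0,\omega_i^1$, $1\le i\le D$. The standard box inequality, obtained by applying Cauchy–Schwarz once in each coordinate, shows that with probability at least $\beta^{2^D}$ all the tuples $(\omega_i^{c_i})_i$, $c\in\{0,1\}^D$, are bad. Each of these tuples is independent of the other $D$ pairs. By Markov's inequality, the probability that some witness $y$ has $e_\omega(y)>1/(2s)$ at one of the $D$ pairs outside its own tuple is at most $2^D\cdot D\cdot2s\delta$.

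Suppose that $\beta^{2^D}$ exceeds this bound. Then there is an outcome in which every $c$ has a witness $y_c$ with
$$e_{\omega_i^1}(y_c)>\frac1s\quad\text{if }c_i=1,\qquad e_{\omega_i^1}(y_c)\le\frac1{2s}\quad\text{if }c_i=0.$$
Identify the indices $i$ with the binary strings of length $v_s$. For each $j\le v_s$, take the pattern $c$ in which $c_i$ is the $j$th digit of $i$. The corresponding $v_s$ witnesses are $1/(4s)$-shattered by $\mathcal E$, which is impossible. Hence
$$\beta\le(2^{D+1}Ds\delta)^{2^{-D}}.$$

Only finitely many $s$ have $D_s\le N$. If $\delta$ is small enough, a union bound therefore shows that $N$ independent pairs satisfy (4) with positive probability. This proves the claim.

Apply the claim with $N=\lceil2/\gamma\rceil2^d$. For some $2^d$ of the pairs, the numbers $\ell'(z,y')$ lie in one interval of length $\gamma/2$. Let $\mathcal H_d$ be their pair class. Its $\ell'$-losses $(\gamma/4)$-shatter the $d$ points $(i,y')$.

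Given $\alpha>0$, take $s\ge4/\alpha$. By (4), on any $t$ points, all but $tD_s$ members of $\mathcal H_d$ have $\ell$-losses within $\alpha/4$ of those of a constant function. The $(\alpha/2)$-covering number is thus at most $tD_s+\exp(O(\log^2t))$, uniformly in $d$. For large $t$ this is less than $2^t$. So the sets $\alpha$-shattered by the $\ell$-losses of $\mathcal H_d$ have size bounded independently of $d$.

Finally, take the sum of the classes $\mathcal H_d$. At each point of an $\alpha$-shattered set, one of the two prescribed inequalities is violated by $h^0$. A function satisfying all of these differs from $h^0$ at every point involved, so the set lies within one summand. The sum is therefore $\ell$-convergent and not $\ell'$-convergent, and (a) fails. □
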